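# COMPOSITIONAL EXPRESSIONS, BLOCK-RECURSIVE MODELS AND CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

Sequential compositional expressions are known to have the same representation power as Bayesian models. We study arbitrary compositional expressions over discrete variables. We prove that every block-recursive hierarchical model is generated by a compositional expression, and that the conditional independence structures of compositional expressions are exactly those of Lauritzen–Wermuth–Frydenberg chain graphs. For strictly positive distributions, we find the smallest block-recursive model containing the model of a given expression, and we characterize the expressions that generate a block-recursive model, or a Bayesian model, for every choice of value sets. These criteria can be tested in polynomial time. Finally, if value sets may be enlarged and limits are admitted, compositional and block-recursive models have the same representation power.

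*Keywords:* Bayesian model, block-recursive model, chain graph, compositional expression, conditional independence, faithfulness

*Classification:* 05C65, 60E99, 62H22, 68T37

## 1. INTRODUCTION

Jiroušek's composition operator [5] builds a probability distribution from distributions on smaller sets of variables. Jiroušek and Kratochvíl [6] showed that every Bayesian model is obtained by composing from left to right, that is, from a *sequential* expression. Malvestuto [12] proved that sequential compositional models, recursive factorization models and Bayesian models all have the same representation power.

Composition is not associative, and arbitrary parenthesizations were studied in [10, 11, 12]. Those papers give symbolic methods for evaluation and marginalization, and sufficient conditions for conditional independence. They leave the following question unanswered:

> Which models are generated by arbitrary compositional expressions, and which of these are Bayesian?

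We answer it in terms of block-recursive hierarchical models [7], which are also the factorization models of the Bayesian hypergraphs of Javidian et al. [4]. Write $M(\theta)$ for the model of an expression $\theta$, and $R(\mathcal B)$ for the block-recursive model of a block system $\mathcal B$ (Section 3). A superscript $+$ restricts a model to its strictly positive members.

**Main Theorem.** *From a compositional expression $\theta$ one can construct in polynomial time a block system $\mathcal B(\theta)$ and a chain graph $G(\theta)$. For finite value sets with at least two elements each, the following hold.*

1. *Every block-recursive model is generated by a compositional expression (Theorem 3.3).*
2. *$M(\theta)\subseteq R(\mathcal B(\theta))$, and every block-recursive model containing $M^+(\theta)$ contains $R^+(\mathcal B(\theta))$ (Theorems 4.2 and 6.1).*
3. *The conditional independences valid in $M(\theta)$ are exactly the separations of $G(\theta)$ (Theorem 5.2).*
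4. *$M^+(\theta)=R^+(\mathcal B(\theta))$ for all value sets if and only if $\theta$ satisfies a syntactic condition, called tameness. Moreover, $M^+(\theta)$ is the positive part of a Bayesian model for all value sets if and only if $\theta$ is tame and every block of $\mathcal B(\theta)$ is decomposable (Theorems 6.3 and 6.4).*
5. *Every member of $R(\mathcal B(\theta))$ is a limit of members of $M^+(\theta)$ over suitably enlarged value sets (Theorem 6.6).*

Part 1 covers the factorization models of chain graphs. Section 8 of [12] proposed to reach these by adding a limit operator based on iterative proportional fitting; part 1 shows that no new operator is needed. Part 4 determines, for positive distributions, exactly how far the equivalence in [12] extends.

Part 3 does not follow from the faithfulness theorems for chain graphs of Studený and Bouckaert [15] and Peña [14], because $M(\theta)$ can have measure zero in the model of $G(\theta)$. We derive it from the multiplicative independence of the normalizing functions that arise when $\theta$ is evaluated.

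Section 2 collects definitions and the results we quote. Section 3 treats block-recursive models. Section 4 constructs $\mathcal B(\theta)$ and analyses the marginals of the value of $\theta$. Sections 5 and 6 deal with Markov properties and representation power, and Section 7 lists open questions.

## 2. PRELIMINARIES

Each variable has a finite *value set* with at least two elements, two of which are named $0$ and $1$. A string such as $ABC$ denotes a set of variables. A function *on* a set $X$ of variables is a function of the configurations of $X$. The marginal of a distribution $f$ on $Y$ is $f^{\downarrow Y}$, with $f^{\downarrow\emptyset}=1$. "Positive" means strictly positive, and a quotient with zero denominator is taken to be $0$.

### 2.1. Compositional expressions

Let $g$ and $h$ be distributions on $X$ and $Y$, and let $S=X\cap Y$. Their *composition*
$$g\triangleright h=\frac{g\,h}{h^{\downarrow S}}$$
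is defined if $h^{\downarrow S}>0$ wherever $g^{\downarrow S}>0$. It is then a distribution on $X\cup Y$ with marginal $g$ on $X$. It is positive if and only if $g$ and $h$ are.

A *compositional expression* is either a non-empty set of variables or a string $(\theta')\triangleright(\theta'')$, where $\theta'$ and $\theta''$ are compositional expressions. The occurrences of sets in $\theta$, from left to right, are its *terms* $X_1,\dots,X_n$. Their union $V$ is its *frame*.

An *interpretation* assigns a distribution $f_i$ on $X_i$ to each term. It is *valid* if all the compositions prescribed by $\theta$ are defined. The model $M(\theta)$ is the set of values of $\theta$ under valid interpretations. Thus $M^+(\theta)$ is the set of values under positive interpretations.

Put $\partial X_i=X_i\cap(X_1\cup\dots\cup X_{i-1})$.

**Theorem 2.1.** (Malvestuto [12]) *If $\partial X_i\ne X_i$ for all $i$, the model of the sequential expression $(\cdots(X_1\triangleright X_2)\triangleright\cdots)\triangleright X_n$ is the Bayesian model of an acyclic digraph (dag). Every Bayesian model arises in this way.*

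### 2.2. Chain graphs and acyclic families

A *chain graph* has lines and arrows, and no partially directed cycle. Its *chain components* are the connected components formed by the lines. The *closure graph* of a chain component $C$ is obtained from the subgraph induced by $C\cup pa(C)$ by dropping directions and making $pa(C)$ complete. The *moral graph* is the union of the closure graphs.

We use the Markov property of [3, 9]. For disjoint $X,Y,Z$ with $X$ and $Y$ non-empty, consider the smallest set that contains $X\cup Y\cup Z$ and is closed under taking parents and neighbours. The statement $X\perp\!\!\!\perp Y\mid Z$ is a *separation* of the chain graph if $Z$ separates $X$ from $Y$ in the moral graph of the subgraph induced by this set.

**Theorem 2.2.**

(a) (Lauritzen et al. [8]) *A distribution belongs to the Bayesian model of a dag if and only if all separations of the dag hold under it.*

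(b) (Peña [14]) *For every chain graph and all value sets, there is a positive distribution that factorizes according to the graph and whose conditional independences are exactly its separations.*

(c) (Andersson et al. [1]) *If a chain graph has the same separations as some dag, then all its closure graphs are chordal.*

The *adjacency graph* of a family of sets joins two variables when some member contains both. The family is *acyclic* if this graph is chordal and each of its complete sets lies in a member. An acyclic family can be ordered, starting from any prescribed member, so that the intersection of each later member with the union of its predecessors lies in one predecessor. This is the *running intersection property* [2, 16]. Acyclicity can be tested in linear time [16].

## 3. BLOCK-RECURSIVE MODELS

### 3.1. Block systems

An *edge* is an object carrying a set of variables, its *scope*. Different edges may have the same scope, and in set operations an edge stands for its scope.

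A *block* is a pair $b=(C,H)$, where $C$ is a non-empty set of variables and $H$ is a finite family of edges, such that:

- every edge of $H$ meets $C$, and the edges cover $C$;
- $C$ induces a connected subgraph of the adjacency graph of $H$.

The *parent set* of $b$ is $P(b)=(\bigcup H)\setminus C$. We say that $b$ contains a variable, or meets a set, if $C$ does.

A *block system* on $V$ is a sequence $\mathcal B$ of blocks $b_j=(C_j,H_j)$, $1\le j\le m$, such that the $C_j$ partition $V$ and $P(b_j)\subseteq V_{j-1}$, where $V_j=C_1\cup\dots\cup C_j$. Given a non-negative function $\varphi_E$ on each edge $E$, called its *potential*, put
$$Z_b=\sum_{C}\prod_{E\in H}\varphi_E,\qquad k_b=\frac1{Z_b}\prod_{E\in H}\varphi_E ,$$
where the sum runs over the configurations of $C$. Thus $Z_b$ is a function on $P(b)$. We call $k_b$ the *kernel* of $b$. The *block-recursive model* $R(\mathcal B)$ consists of the distributions of the form $\prod_j k_{b_j}$.

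**Remark 3.1.** Let $f=\prod_jk_{b_j}$ be a distribution. Each sum $\sum_{C_j}k_{b_j}$ is $0$ or $1$, so the total mass of $k_{b_1}\cdots k_{b_j}$ cannot increase with $j$. It is therefore always $1$. Hence $Z_{b_j}>0$ wherever $k_{b_1}\cdots k_{b_{j-1}}>0$, and
$$f^{\downarrow V_j}=k_{b_1}\cdots k_{b_j}.$$
The distribution $f$ is positive if and only if all its potentials are. Adding $\varepsilon>0$ to all potentials gives distributions that converge to $f$ on its support as $\varepsilon\to0$, and hence everywhere. So $R^+(\mathcal B)$ is dense in $R(\mathcal B)$.

For a chain graph $G$, let $\mathcal B_G$ have one block for each chain component $C$, in a topological order. The edges of this block are the maximal cliques of the closure graph of $C$ that meet $C$. Then $R(\mathcal B_G)$ is the set of distributions that factorize according to $G$. If $G$ is a dag, this is its Bayesian model.

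### 3.2. Conditioning

The following construction is a hypergraph form of moralization [3, 8]. For $S\subseteq V$, let $an(S)$ be the smallest set of blocks that includes every block meeting $S$ and, together with a block $b$, every block meeting $P(b)$. Let $W$ be the set of variables contained in these blocks.

For each $b\in an(S)$ create an edge $\nu(b)$ with scope $P(b)$, called the *normalizer* of $b$. Let $F(S)$ consist of these normalizers and all edges of the blocks in $an(S)$.

Let $D_1,\dots,D_s$ be the connected components of the subgraph induced by $W\setminus S$ in the adjacency graph of $F(S)$. Let $d_l$ be the block formed by $D_l$ and the members of $F(S)$ that meet $D_l$. Then $P(d_l)\subseteq S$. We define:

- $\mathcal B|S$ as the sequence $d_1,\dots,d_s$, followed by the blocks outside $an(S)$ in their original order;
- $\Delta(S)$ as the family consisting of the sets $P(d_l)$ and the scopes of those members of $F(S)$ that lie in $S$.

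**Lemma 3.2.** *Let $f\in R(\mathcal B)$, and give each new normalizer $\nu(b)$ the potential $1/Z_b$. Then*
$$f^{\downarrow S}=\prod_{E\in F(S),\,E\subseteq S}\varphi_E\ \prod_{l=1}^sZ_{d_l},\qquad\quad f=f^{\downarrow S}\prod_{b\in\mathcal B|S}k_b. \tag{1}$$
*In particular, $f^{\downarrow S}$ is a product of functions on the members of $\Delta(S)$.*

*Proof.* Moving the blocks of $an(S)$ to the front gives another block system with the same kernels. By Remark 3.1,
$$f^{\downarrow W}=\prod_{E\in F(S)}\varphi_E,\qquad f=f^{\downarrow W}\prod_{b\notin an(S)}k_b .$$
Each member of $F(S)$ either lies in $S$ or is an edge of exactly one $d_l$. The product of the potentials of $d_l$ is $Z_{d_l}k_{d_l}$. Summing over $W\setminus S$ gives the first formula, and the second follows. □

### 3.3. An expression for a block system

For a block $b_j$ with edges $E_1,\dots,E_r$, put $\eta_j=E_1\triangleright(E_2\triangleright(\cdots\triangleright E_r))$. Let
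$$\theta_{\mathcal B}=(\cdots(\eta_1\triangleright\eta_2)\triangleright\cdots)\triangleright\eta_m .$$
Each $\eta_j$ has the form of one sweep of iterative proportional fitting (compare Section 8 of [12]).

**Theorem 3.3.** *For every block system $\mathcal B$ and all value sets, $M(\theta_{\mathcal B})=R(\mathcal B)$.*

*Proof.* We first show, by induction on $r$, that for any non-empty sets $E_1,\dots,E_r$ the model of $E_1\triangleright(\cdots\triangleright E_r)$ consists of all distributions that are products of non-negative functions on $E_1,\dots,E_r$. The case $r=1$ is clear.

Let $r>1$ and $S=E_1\cap(E_2\cup\dots\cup E_r)$. One inclusion holds because $f_1\triangleright h$ is $h$ times a function on $E_1$. For the other, let $f=\varphi_1\cdots\varphi_r$ be a distribution. After rescaling, we may assume that $h=\varphi_2\cdots\varphi_r$ is a distribution on $E_2\cup\dots\cup E_r$, so the induction hypothesis applies to $h$. Now $f^{\downarrow E_1}=\varphi_1h^{\downarrow S}$. Hence $f^{\downarrow E_1}\triangleright h$ is defined and equals $\varphi_1h=f$.

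The frame of $\eta_j$ meets the union of the earlier frames in $P(b_j)$. So a value of $\theta_{\mathcal B}$ has the form $\prod_j h_j/h_j^{\downarrow P(b_j)}$ with $h_j\in M(\eta_j)$, and it lies in $R(\mathcal B)$.

Conversely, let $f\in R(\mathcal B)$, and let $h_j\in M(\eta_j)$ be proportional to the product of the potentials of $b_j$. Then $h_1=f^{\downarrow V_1}$. For $j>1$, Remark 3.1 shows that $f^{\downarrow V_{j-1}}\triangleright h_j$ is defined and equals $f^{\downarrow V_j}$. □

If each block has a single edge, $\theta_{\mathcal B}$ is sequential and $R(\mathcal B)$ is a recursive factorization model in the sense of [12].

## 4. THE BLOCK SYSTEM OF A COMPOSITIONAL EXPRESSION

### 4.1. The construction

We define $\mathcal B(\theta)$ recursively.

- If $\theta$ is a term $X_i$, the only block is $(X_i,\{X_i\})$. Its edge is the term itself.
- If $\theta=\theta'\triangleright\theta''$ and $S$ is the intersection of the two frames, then $\mathcal B(\theta)$ is $\mathcal B(\theta')$ followed by $\mathcal B(\theta'')|S$. The blocks of $\mathcal B(\theta'')$ in $an(S)$ are said to be *retired* at this step.

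The result is a block system on the frame of $\theta$. Each edge is a term or the normalizer of a retired block. Terms are identified by their indices, blocks by their variables and edges, and normalizers by their blocks.

Each of the $n-1$ steps creates at most $|V|$ normalizers and needs only graph searches. The construction therefore takes polynomial time.

**Example 4.1.** Write $\nu_P$ for a normalizer with scope $P$. The blocks of
$$\theta_1=(A\triangleright B)\triangleright(AC\triangleright(CD\triangleright BD))$$
are $(A,\{A\})$, $(B,\{B\})$ and $(CD,\{AC,CD,BD,\nu_C,\nu_D\})$. The blocks of
$$\theta_2=C\triangleright((A\triangleright B)\triangleright ABC)$$
are $(C,\{C\})$ and $(AB,\{A,B,ABC,\nu_{AB}\})$.

Given non-negative functions $t_i$ on $X_i$, called *tables*, we define the *canonical potentials* recursively by $\varphi_{X_i}=t_i$ and $\varphi_{\nu(b)}=1/Z_b$.

**Theorem 4.2.** *Let $(f_1,\dots,f_n)$ be a valid interpretation of $\theta$, and let $t_i$ be a positive multiple of $f_i$. With the canonical potentials, the value of $\theta$ is $\prod_{b\in\mathcal B(\theta)}k_b$. Hence $M(\theta)\subseteq R(\mathcal B(\theta))$.*

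*Proof.* The claim is clear for a term. Let $g$ and $h$ be the values of $\theta'$ and $\theta''$. Wherever $g>0$ we have $h^{\downarrow S}>0$. So (1) and the induction hypothesis for $h$ give
$$g\triangleright h=g\prod_{b\in\mathcal B(\theta'')|S}k_b .$$
Now apply the induction hypothesis to $g$. □

**Lemma 4.3.**

(i) *The leftmost term of $\theta$ containing a variable $A$ is an edge of the block of $\mathcal B(\theta)$ containing $A$.*

(ii) *Let $b$ be a block occurring in the construction, with $P(b)\neq\emptyset$. Then there is a subexpression $\eta'\triangleright\eta''$ such that $P(b)$ lies in the frame of $\eta'$ and all terms among the edges of $b$ are terms of $\eta''$.*

(iii) *Let $b'=(C',H')$ have been retired at some step. Then, for some $A\in C'$, the block of $\mathcal B(\theta)$ containing $A$ has an edge that contains $A$ and is not in $H'$. In particular, $b'$ is not a block of $\mathcal B(\theta)$.*

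*Proof.* For (ii), take the step at which $b$ was created as one of the $d_l$.

We prove (i) and (iii) by induction. Both are clear for a term, so let $\theta=\theta'\triangleright\theta''$. The blocks of $\mathcal B(\theta')$ are unchanged. For $\theta''$, the definition of conditioning gives:

(∗) If $A\notin S$, an edge that contains $A$ and belongs to the block containing $A$ in $\mathcal B(\theta'')$ also belongs to the block containing $A$ in $\mathcal B(\theta)$.

This proves (i), and (iii) for blocks retired within $\theta'$. Let $b'$ be retired within $\theta''$ or at the last step. There are three cases.

*Case 1: $C'$ meets $S$.* Take $A\in C'\cap S$. By (i), the block containing $A$ has an edge that contains $A$ and is a term of $\theta'$. No term of $\theta'$ is in $H'$.

*Case 2: $C'\cap S=\emptyset$ and $b'$ was retired within $\theta''$.* Use the induction hypothesis and (∗).

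*Case 3: $C'\cap S=\emptyset$ and $b'$ is retired at the last step.* By the definition of $an(S)$, some $A\in C'$ lies in $P(b'')$ for a later block $b''\in an(S)$. Choose an edge $E$ of $b''$ containing $A$. It meets $b''$, so it is not in $H'$. Since $E\in F(S)$, it is an edge of the new block containing $A$. □

### 4.2. Independence of the normalizing functions

For a family $H$ and a set $D$, let $H[D]$ be the family of edges of $H$ that meet $D$. A *cell* of $\theta$ is a block $(D,H[D])$, where $(C,H)$ is a block of $\mathcal B(\eta)$ for a subexpression $\eta$ of $\theta$, and $D$ is a non-empty connected subset of $C$. In particular, all blocks occurring in the construction are cells.

By Lemma 4.3(i), every cell $b$ has a term among its edges. Let $r(b)$ be the least index of such a term. If a cell $b=(C,H)$ has an edge $\nu(b')$, with $b'=(C',H')$, then:

(N1) $r(b')>r(b)$;

(N2) if $C'\subseteq C$, then $H'\ne H[C']$.

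To see (N1), take $A\in C\cap P(b')$ and apply parts (i) and (ii) of Lemma 4.3 to $\eta$. Property (N2) follows from part (iii) applied to $\eta$.

Now regard the table entries as independent indeterminates, and use the canonical potentials. An *atom* is either a symbol $t_i(\mathbf x)$, with rank $i$ and scope $X_i$, or a symbol $Z_b(\mathbf p)$ for a cell $b$, with rank $r(b)$ and scope $P(b)$. Each atom denotes a rational function. This function is non-zero, since it is positive for positive tables.

Let $K_i$ be the field of rational functions over $\mathbb Q$ in the entries of $t_{i+1},\dots,t_n$. By (N1) and downward induction, an atom of rank $i$ is a linear form in the entries of $t_i$ with coefficients in $K_i$.

**Lemma 4.4.** *If a product of integer powers of distinct atoms equals $1$, then all exponents are zero.*

*Proof.* We use downward induction on the rank. Assume the statement for atoms of rank greater than $i$; for $i=n$ there are none. These atoms belong to $K_i$, whereas the atoms of rank $i$ are irreducible polynomials over $K_i$. By unique factorization, it suffices to show that distinct atoms of rank $i$ are not proportional over $K_i$. This is clear for two entries of $t_i$.

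Let $b=(C,H)$ be a cell with $r(b)=i$, and put $Y=X_i\cap C\neq\emptyset$. Let $c_1,\dots,c_s$ be the cells $(D,H[D])$ for the connected components $D$ of $C\setminus Y$. Let $H_0$ consist of the edges of $H$, other than the term $X_i$, that do not meet $C\setminus Y$. Then
$$Z_b(\mathbf p)=\sum_{\mathbf y}t_i(\mathbf y,\mathbf p)\,Q(\mathbf y),\qquad Q(\mathbf y)=\prod_{l=1}^sZ_{c_l}(\mathbf y,\mathbf p)\prod_{E\in H_0}\varphi_E(\mathbf y,\mathbf p). \tag{2}$$
Here $\mathbf y$ runs over the configurations of $Y$, and arguments are restricted to the appropriate scopes. The product $Q(\mathbf y)$ has three properties.

(a) Each factor is an atom of rank greater than $i$, or the inverse of one. This follows from (N1) and the fact that $X_i$ is not an edge of any $c_l$.

(b) The scope of each factor meets $Y$. An edge of $H_0$ meets $C$, and hence $Y$. Each $P(c_l)$ meets $Y$ because $C$ is connected.

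(c) No atom occurs together with its inverse, because $\nu(c_l)\notin H$ by (N2).

The form (2) has at least two non-zero coefficients, so it is not proportional to an entry of $t_i$. Moreover, the set of entries of $t_i$ occurring in it determines $Y$, as the set of variables on which their arguments vary. It also determines the restriction of $\mathbf p$ to $X_i\setminus Y$.

Suppose that $Z_b(\mathbf p)$ is proportional to $Z_{b'}(\mathbf p')$, where $r(b')=i$, and let $Q'$ be the corresponding product for $b'$. Then $Y$ is the same for both, and $\mathbf p$ and $\mathbf p'$ agree on $X_i\setminus Y$. For the all-zero and all-one configurations of $Y$ we get
$$Q(\mathbf 1)/Q'(\mathbf 1)=Q(\mathbf 0)/Q'(\mathbf 0).$$
By (b), no atom occurs on both sides. By (a) and the induction hypothesis, every atom therefore has the same exponent in $Q(\mathbf 1)$ as in $Q'(\mathbf 1)$. By (c), the two products have the same factors.

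So $b$ and $b'$ yield the same cells $c_l$ and the same family $H_0$. Together with $Y$ and $X_i$, these determine the cell, whence $b=b'$. Every variable of $P(b)$ lies in $X_i\setminus Y$ or in the scope of a factor of $Q(\mathbf 1)$, whence $\mathbf p=\mathbf p'$. □

### 4.3. Generic values

Let $q$ be a positive function on $U$. For $\emptyset\ne T\subseteq U$, define the cross-product ratio
$$\rho_T(q)=\prod_{J\subseteq T}q(\mathbf 1_J)^{(-1)^{|T\setminus J|}},$$
where $\mathbf 1_J$ is $1$ on $J$ and $0$ on $U\setminus J$. The map $\rho_T$ is multiplicative, and $\rho_T(q)=1$ if $q$ does not depend on some variable of $T$.

Call $f\in M^+(\theta)$ *generic* if $\rho_T(f^{\downarrow U})\neq1$ for every non-empty $U\subseteq V$ and every non-empty $T\in\Delta(U)$, where $\Delta$ is computed in $\mathcal B(\theta)$. A generic $f$ has the following property.

(G) Whenever $f^{\downarrow U}$ is a product of positive functions on sets $U_1,\dots,U_k$, every member of $\Delta(U)$ lies in some $U_j$.

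**Theorem 4.5.** *For all value sets, the value of $\theta$ is generic under Lebesgue-almost every positive interpretation.*

*Proof.* Fix $U$ and $T$. We use the cells of the expression $U\triangleright\theta$, giving its first term the index $0$.

By Theorem 4.2 and (1), $f^{\downarrow U}(\mathbf u)$ is a product of atoms and inverses of atoms, whose scopes are the members of $\Delta(U)$. The $d_l$ in (1) are blocks of $\mathcal B(U\triangleright\theta)$, whereas the inverted atoms belong to retired blocks. By Lemma 4.3(iii), no cell plays both roles.

Take a factor with scope $T$. Its atom with the all-one argument enters $\rho_T(f^{\downarrow U})$ only through $J=T$, so it has a non-zero exponent. By Lemma 4.4, $\rho_T(f^{\downarrow U})-1$ is a non-zero rational function of the tables.

We conclude as in Meek [13]. The zero set of this function is a null set. It is invariant under rescaling each table, so it is also null in the product of the probability simplices. There are only finitely many pairs $(U,T)$. □

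## 5. MARKOV PROPERTIES OF COMPOSITIONAL MODELS

A block system $\mathcal B$ defines a chain graph $G(\mathcal B)$, called its shadow in [4]. For each block $(C,H)$ and each $E\in H$, join the variables of $E\cap C$ by lines, and draw an arrow from each variable of $E\setminus C$ to each variable of $E\cap C$.

The chain components are the sets $C$. The closure graph belonging to $b=(C,H)$ is the adjacency graph of $H\cup\{P(b)\}$. Clearly $G(\mathcal B_G)=G$. We put $G(\theta)=G(\mathcal B(\theta))$.

**Lemma 5.1.** *Let $U=X\cup Y\cup Z$. Then $X\perp\!\!\!\perp Y\mid Z$ is a separation of $G(\mathcal B)$ if and only if no member of $\Delta(U)$ meets both $X$ and $Y$. In that case it holds under every $f\in R(\mathcal B)$.*

*Proof.* The moral graph in the definition of separation is the adjacency graph of $F(U)$. A shortest path from $X$ to $Y$ that avoids $Z$ has no interior vertex in $U$. So its ends lie together in a member of $F(U)$ contained in $U$, or in some $P(d_l)$. Conversely, any two variables in a member of $\Delta(U)$ are joined by a path with no interior vertex in $U$. This proves the equivalence.

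If the condition holds, Lemma 3.2 writes $f^{\downarrow U}$ as a function on $X\cup Z$ times a function on $Y\cup Z$. This gives the conditional independence. □

**Theorem 5.2.** *For every expression $\theta$, all value sets and every generic $f\in M^+(\theta)$, the following are equivalent:*

(i) *$X\perp\!\!\!\perp Y\mid Z$ is a separation of $G(\theta)$;*

(ii) *it is valid in $M(\theta)$, that is, it holds under all members of $M(\theta)$;*

(iii) *it holds under $f$.*

*Proof.* Theorem 4.2 and Lemma 5.1 show that (i) implies (ii). Trivially, (ii) implies (iii). If (iii) holds, $f^{\downarrow X\cup Y\cup Z}$ is a product of positive functions on $X\cup Z$ and $Y\cup Z$. Then (G) and Lemma 5.1 give (i). □

Generic values exist by Theorem 4.5. Validity is therefore independent of the value sets, and it can be decided in polynomial time.

**Corollary 5.3.** *A set of statements is the set of valid conditional independences of a compositional model if and only if it is the set of separations of a chain graph.*

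*Proof.* One direction is Theorem 5.2. For the other, $R(\mathcal B_G)$ is a compositional model by Theorem 3.3. Its valid conditional independences are the separations of $G$, by Lemma 5.1 and Theorem 2.2(b). □

**Example 5.4.** For $\theta_1$ of Example 4.1, the chain graph is $A\to C - D\leftarrow B$. Thus $A\perp\!\!\!\perp B$, $A\perp\!\!\!\perp D\mid BC$ and $B\perp\!\!\!\perp C\mid AD$ are valid. The sufficient condition in Theorem 5.1 of [12] gives only the first of these.

## 6. REPRESENTATION POWER

### 6.1. Compositional models vs. block-recursive models

**Theorem 6.1.** *Fix any value sets. If $\mathcal B'$ is a block system with $M^+(\theta)\subseteq R(\mathcal B')$, then $R^+(\mathcal B(\theta))\subseteq R(\mathcal B')$.*

*Proof.* Let $(C'_j,H'_j)$ be the blocks of $\mathcal B'$, and put $V'_j=C'_1\cup\dots\cup C'_j$. Take a generic $f\in M^+(\theta)$. By Remark 3.1, $f^{\downarrow V'_j}$ is a product of positive functions on $V'_{j-1}$ and on the edges of $H'_j$. By (G), each member of $\Delta(V'_j)$, computed in $\mathcal B(\theta)$, lies in one of these sets.

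Let $g\in R^+(\mathcal B(\theta))$. By Lemma 3.2 we can now write
$$g^{\downarrow V'_j}=a\prod_{E\in H'_j}\psi_E ,$$
with $a$ a positive function on $V'_{j-1}$ and $\psi_E$ a positive function on $E$. Hence $g^{\downarrow V'_j}/g^{\downarrow V'_{j-1}}$ is the kernel defined by the potentials $\psi_E$. The product of these quotients over $j$ is $g$. □

**Example 6.2.** For $\theta_2$ of Example 4.1, $R^+(\mathcal B(\theta_2))$ contains all positive distributions on $ABC$. Let $f=g\triangleright h\in M^+(\theta_2)$, and suppose that $C\perp\!\!\!\perp AB$ under $f$. Then $h/h^{\downarrow C}=f^{\downarrow AB}$. So $f^{\downarrow AB}=h^{\downarrow AB}$, which is a product distribution.

Thus $M^+(\theta_2)\neq R^+(\mathcal B(\theta_2))$. By Theorem 6.1, $M^+(\theta_2)$ is not the positive part of any block-recursive model.

We now determine when such additional constraints occur. List the subexpressions of $\theta$ in *postorder*: for $\theta'\triangleright\theta''$, first those of $\theta'$, then those of $\theta''$, then the whole expression.

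A non-empty set $P\subseteq V$ is *free* in $\theta$ if the first subexpression whose frame contains $P$ is a term. The expression $\theta$ is *tame* if every normalizer that is an edge of $\mathcal B(\theta)$ has a free scope. This can be tested in polynomial time.

Singletons are always free, so $\theta_1$ is tame. In $\theta_2$, the set $AB$ first appears in $A\triangleright B$, so $\theta_2$ is not tame.

**Theorem 6.3.** *The following are equivalent:*

(i) *$\theta$ is tame;*

(ii) *$M^+(\theta)=R^+(\mathcal B(\theta))$ for all value sets;*

(iii) *for all value sets, $M^+(\theta)$ is the positive part of some block-recursive model.*

*Proof.* Statements (ii) and (iii) are equivalent by Theorems 4.2 and 6.1.

*(i) implies (ii).* Let $\nu(b')$ be an edge of a block $b$ of $\mathcal B(\theta)$, and put $P=P(b')$. The first subexpression whose frame contains $P$ is a term $X_i$. We *assign* $\nu(b')$ to $X_i$. Lemma 4.3(ii) gives $i<r(b')$.

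We claim that $X_i$ is an edge of $b$. First we show by induction that, for each subexpression $\eta$ containing the term $X_i$, this term is an edge of a block of $\mathcal B(\eta)$ that meets $P$. This is clear for $\eta=X_i$.

Let $\eta=\eta'\triangleright\eta''$. The block of $X_i$ changes only if $X_i$ is in $\eta''$ and that block is retired. In this case $\eta'$ precedes $X_i$ in postorder, so some $A\in P$ lies outside the frame of $\eta'$. Then $X_i$ becomes an edge of the new block containing $A$. This completes the induction.

In $\mathcal B(\theta)$, both $b$ and the block of $X_i$ meet $P$ and have an edge containing $P$. So each is the last block that meets $P$, and the claim follows.

Now let positive potentials $\psi_E$ be given on the edges of $\mathcal B(\theta)$. Define tables in the order $t_n,\dots,t_1$. If $X_i$ is not an edge of $\mathcal B(\theta)$, put $t_i=1$. Otherwise put
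$$t_i=\psi_{X_i}\prod_{\nu(b')\text{ assigned to }X_i}\psi_{\nu(b')}\,Z_{b'} ,$$
where $Z_{b'}$ is computed with the canonical potentials. This is a function on $X_i$. It is well defined because $Z_{b'}$ involves only tables of index at least $r(b')>i$.

By the claim, in each block the product of the canonical potentials equals the product of the $\psi_E$. By Theorem 4.2, the distribution defined by the $\psi_E$ lies in $M^+(\theta)$.

*(ii) implies (i).* Suppose that a block $(C,H)$ of $\mathcal B(\theta)$ has a normalizer $\nu$ whose scope $P$ is not free. Let $d=|P|$. Give each variable of $P$ exactly $N$ values, and every other variable two. A function on a set that does not contain $P$ then has $O(N^{d-1})$ entries, where constants depend only on $\theta$.

*Claim.* Let $\eta$ be a subexpression whose frame contains $P$ and in which $P$ is not free. There is a smooth map $\Phi$, defined for positive arguments, such that every $h\in M^+(\eta)$ satisfies $h=\Phi(h/h^{\downarrow P},\lambda)$ for some positive vector $\lambda$ of length $O(N^{d-1})$.

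We prove this by induction. The expression $\eta$ is not a term, so $\eta=\eta'\triangleright\eta''$, with frames $L'$ and $L''$. Write $h=g'\triangleright g''$ accordingly.

- Suppose $P\subseteq L'$. Then $P$ is not free in $\eta'$. Summing $h/h^{\downarrow P}$ over $L''\setminus L'$ gives $g'/g'^{\downarrow P}$. By induction we recover $g'$. This gives $h^{\downarrow P}=g'^{\downarrow P}$, and hence $h$.
- Suppose $P\not\subseteq L'$ and $P\subseteq L''$. Then $P$ is not free in $\eta''$. We have $h=ag''$ for a positive function $a$ on $L'$, and we include $a$ in $\lambda$. Dividing $h/h^{\downarrow P}$ by $a$ gives $g''/h^{\downarrow P}$. Normalizing this over $L''\setminus P$, at a fixed configuration of $L'\setminus L''$, gives $g''/g''^{\downarrow P}$. By induction we recover $g''$, and hence $h$.
- Otherwise, include both $g'$ and $g''$ in $\lambda$.

Only sums, products and quotients of positive numbers are used, so $\Phi$ is smooth. This proves the claim.

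Let $q$ be a positive distribution on $P$ whose marginal on $P\setminus C$ is uniform. Give $\nu$ the potential $q$, and all other edges the potential $1$. The resulting $f_q\in R^+(\mathcal B(\theta))$ is the product of $q$ and the uniform distribution on $V\setminus P$. Since $P$ meets $C$, the distributions $f_q$ form a convex set of dimension
$$N^d-N^{|P\setminus C|}\ \ge\ N^d-N^{d-1}.$$
They all have the same quotient $f_q/f_q^{\downarrow P}$. If they all belonged to $M^+(\theta)$, the claim would cover this convex set by a smooth image of a domain of dimension $O(N^{d-1})$. Smooth maps do not increase Hausdorff dimension, so this is impossible for large $N$. □

### 6.2. Compositional models vs. Bayesian models

Call a block $b=(C,H)$ *decomposable* if the family $H\cup\{P(b)\}$ is acyclic.

**Theorem 6.4.** *The set $M^+(\theta)$ is the positive part of a Bayesian model for all value sets if and only if $\theta$ is tame and all blocks of $\mathcal B(\theta)$ are decomposable.*

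*Proof.* (*If*) For a block $b=(C,H)$, choose an ordering $E_0=P(b),E_1,\dots,E_r$ of $H\cup\{P(b)\}$ with the running intersection property. Put $\partial E_l=E_l\cap(E_0\cup\dots\cup E_{l-1})$. Replace $b$ by the blocks $(E_l\setminus\partial E_l,\{E_l\})$ with $l\geq1$ and $E_l\neq\partial E_l$. Doing this for every $b$ gives a block system $\mathcal B'$.

Take positive potentials for $b$, and give $E_0$ the potential $1$. For $l=r,\dots,1$, divide the potential of $E_l$ by its sum over $E_l\setminus\partial E_l$. Multiply the potential of an earlier member containing $\partial E_l$ by the same sum. This writes the product of the original potentials as a function on $P(b)$ times a product of kernels of the new blocks. Summing over $C$ shows that this function is $Z_b$. So $k_b$ is a product of kernels of the new blocks.

Conversely, a product of positive kernels of the new blocks is a product of functions on edges of $b$, and it sums to $1$ over $C$. So it is a kernel of $b$. By Theorems 6.3 and 3.3,
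$$M^+(\theta)=R^+(\mathcal B(\theta))=R^+(\mathcal B')=M^+(\theta_{\mathcal B'}).$$
The expression $\theta_{\mathcal B'}$ is sequential and satisfies the hypothesis of Theorem 2.1, so its model is Bayesian.

(*Only if*) Bayesian models are block-recursive, so $\theta$ is tame by Theorem 6.3. Take binary variables. Then $M^+(\theta)=R^+(\mathcal B(\theta))=R^+(\mathcal B_{\mathcal D})$ for some dag $\mathcal D$. By Theorems 5.2 and 2.2(a),(b), the graphs $G=G(\theta)$ and $\mathcal D$ have the same separations.

Let $b_j=(C_j,H_j)$ be a block of $\mathcal B(\theta)$. By Theorem 2.2(c), the adjacency graph of $H_j\cup\{P(b_j)\}$ is chordal. It remains to show that each complete set $T$ of this graph that meets $C_j$ lies in an edge of $H_j$.

Order the blocks of $\mathcal B_G$ as in $\mathcal B(\theta)$. The set $T$ lies in an edge of the $j$th block of $\mathcal B_G$. Give that edge the potential that is $2$ when all variables of $T$ equal $1$, and $1$ otherwise. Give all other edges the potential $1$. The resulting $f\in R^+(\mathcal B_G)$ has $\rho_T(f^{\downarrow V_j})=2$.

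By Lemma 5.1 and Theorem 2.2(a), $f\in R^+(\mathcal B_{\mathcal D})=R^+(\mathcal B(\theta))$. So $f^{\downarrow V_j}$ is a product of positive functions on $V_{j-1}$ and on the edges of $H_j$. Since $T\not\subseteq V_{j-1}$ and $\rho_T(f^{\downarrow V_j})\ne1$, one of these edges contains $T$. □

**Example 6.5.** The running example of [12] is
$$ABC\triangleright((AB\triangleright AC)\triangleright(BDE\triangleright CDF)).$$
Its blocks are $(ABC,\{ABC\})$ and $(DEF,\{BDE,CDF,\nu_D\})$, so it is tame. The second block has parent set $BC$. It is not decomposable, because the complete set $BCD$ lies in no edge. So this expression does not satisfy the criterion of Theorem 6.4.

### 6.3. Enlarged value sets

When value sets are enlarged, we extend distributions by zero. The additional constraints then disappear in the limit.

**Theorem 6.6.** *For every $\theta$ and all finite value sets, there are larger finite value sets over which every member of the original model $R(\mathcal B(\theta))$ is a limit of members of $M^+(\theta)$.*

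*Proof.* Suppose that $g\triangleright h$ is defined, and that positive distributions $g_k$ and $h_k$ converge to $g$ and $h$. Then $g_k\triangleright h_k\to g\triangleright h$. Indeed, where $g>0$ the denominators have a positive limit, and where $g=0$ we can use $g_k\triangleright h_k\le g_k$.

By induction, $M^+(\theta)$ is therefore dense in $M(\theta)$. Extension by zero preserves membership of $M(\theta)$. So being a limit of members of $M^+(\theta)$ is preserved under further enlargement.

We now use induction on $\theta$, the case of a term being clear. Let $\theta=\theta'\triangleright\theta''$, with $S$ the intersection of the frames. By Remark 3.1 it suffices to treat positive $f\in R(\mathcal B(\theta))$, with an enlargement that does not depend on $f$.

Write $f=g\kappa$, where $g\in R^+(\mathcal B(\theta'))$ and $\kappa$ is the product of the kernels of $\mathcal B(\theta'')|S$, with positive potentials $\psi_E$. Put $\psi_E=1$ for the members of $F(S)$ that lie in $S$. We construct $h\in R(\mathcal B(\theta''))$, over enlarged value sets independent of $f$, with $g\triangleright h=f$. The induction hypothesis for $g$ and $h$, together with the continuity shown above, then completes the proof. The added values play the part of rejections in rejection sampling.

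Let $b=(C,H)$ be a block of $\mathcal B(\theta'')$. Give each variable of $C$ a new value $\langle\mathbf p\rangle$ for every old configuration $\mathbf p$ of $P(b)$, and a new value $\langle A\rangle$ for every $A\in P(b)$. On the old configurations of $P(b)$, define $w_b=0$ if $b\notin an(S)$, and otherwise
$$w_b=\frac{c}{\psi_{\nu(b)}}-\sum_{C\text{ old}}\ \prod_{E\in H}\psi_E ,$$
where the constant $c$ is so large that $w_b\ge0$.

Fix an edge $E_b\in H$. For $E\in H$ and a configuration $\mathbf e$ of $E$, define $\varphi_E(\mathbf e)$ as follows.

- If all values in $\mathbf e$ are old, it is $\psi_E(\mathbf e)$.
- If all variables of $E\cap C$ have the value $\langle\mathbf p\rangle$, and $\mathbf e$ agrees with $\mathbf p$ on $E\setminus C$, it is $w_b(\mathbf p)$ for $E=E_b$ and $1$ for $E\ne E_b$.
- If all variables of $E\cap C$ have the value $\langle A\rangle$, and either $A\notin E$ or $A$ has a new value, it is $1$.
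- In all other cases it is $0$.

Since $C$ is connected, $\prod_{E\in H}\varphi_E$ vanishes unless the values on $C$ are all old or all equal to the same new value. Since the edges cover $P(b)$, there are two cases.

*Some $A\in P(b)$ has a new value.* Then the old configurations of $C$ have weight $0$, and the constant configuration $\langle A\rangle$ has weight $1$.

*The configuration $\mathbf p$ of $P(b)$ is old.* Then the old configurations of $C$ have weight $\prod_{E\in H}\psi_E$. The constant configuration $\langle\mathbf p\rangle$ has weight $w_b(\mathbf p)$, and all others have weight $0$. For $b\in an(S)$ this gives $Z_b(\mathbf p)=c/\psi_{\nu(b)}(\mathbf p)$.

So every $Z_b$ is positive, and these potentials define a distribution $h\in R(\mathcal B(\theta''))$.

Consider a configuration in the support of $h$ that is old on $S$. A new value in $P(b)$ forces new values throughout $b$, so all blocks of $an(S)$ have old values. Taking the remaining blocks in order, and using $w_b=0$, we see that they have old values too.

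On old configurations, $h$ is a constant times $\prod_{E\in F(S)}\psi_E$ times the given kernels of the blocks outside $an(S)$. This is $\kappa$ times a positive function on $S$. Hence, at old configurations of $S$, we have $h^{\downarrow S}>0$, and $h/h^{\downarrow S}$ is $\kappa$ extended by zero. Therefore $g\triangleright h=f$. □

**Corollary 6.7.** *Let each variable have countably infinitely many values, and let each model be the union of its versions over finite value sets. Then $M(\theta)$ and $R(\mathcal B(\theta))$ have the same closure in total variation. Hence the closures of compositional models are exactly the closures of block-recursive models.*

*Proof.* Combine Theorems 4.2, 6.6 and 3.3. □

## 7. FUTURE RESEARCH

Theorems 6.3 and 6.4 concern positive distributions and all choices of value sets. We have not characterized equality for one prescribed choice, such as binary variables. Nor have we decided whether the conditions of Theorem 6.4 also yield every distribution with zeros in the corresponding Bayesian model. Finally, our test for conditional independence takes polynomial time, while the test in [12] for sequential expressions is linear. It remains open whether linear time is possible for all expressions.

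## REFERENCES

[1] S. A. Andersson, D. Madigan, and M. D. Perlman: On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. Scand. J. Statist. *24* (1997), 81–102.

[2] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis: On the desirability of acyclic database schemes. J. ACM *30* (1983), 479–513.

[3] M. Frydenberg: The chain graph Markov property. Scand. J. Statist. *17* (1990), 333–353.

[4] M. A. Javidian, L. Lu, M. Valtorta, and Z. Wang: On a hypergraph probabilistic graphical model. arXiv:1811.08372 (2018).

[5] R. Jiroušek: Composition of probability measures on finite spaces. In: Proc. 13th Conference on Uncertainty in Artificial Intelligence, 1997, pp. 274–281.

[6] R. Jiroušek and V. Kratochvíl: Foundations of compositional models: structural properties. Int. J. General Systems *44* (2015), 2–25.

[7] S. L. Lauritzen: Graphical Models. Oxford University Press, Oxford 1996.

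[8] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer: Independence properties of directed Markov fields. Networks *20* (1990), 491–505.

[9] S. L. Lauritzen and N. Wermuth: Graphical models for associations between variables, some of which are qualitative and some quantitative. Ann. Statist. *17* (1989), 31–57.

[10] F. M. Malvestuto: Equivalence of compositional expressions and independence relations in compositional models. Kybernetika *50* (2014), 322–362.

[11] F. M. Malvestuto: Marginalization in models generated by compositional expressions. Kybernetika *51* (2015), 541–570.

[12] F. M. Malvestuto: Compositional models, Bayesian models and recursive factorization models. Kybernetika *52* (2016), 696–723.

[13] C. Meek: Strong completeness and faithfulness in Bayesian networks. In: Proc. 11th Conference on Uncertainty in Artificial Intelligence, 1995, pp. 411–418.

[14] J. M. Peña: Faithfulness in chain graphs: the discrete case. Int. J. Approx. Reasoning *50* (2009), 1306–1313.

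[15] M. Studený and R. R. Bouckaert: On chain graph models for description of conditional independence structures. Ann. Statist. *26* (1998), 1434–1495.

[16] R. E. Tarjan and M. Yannakakis: Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. SIAM J. Comput. *13* (1984), 566–579.
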